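\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ld}{\Lambda^{\dagger}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}

\title{\LARGE\bf Untunable Safety Filters: A Sharp Order Threshold for Full-Order Control Barrier Functions on Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
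\maketitle

\begin{abstract}
A control barrier function safety filter can destroy the global stability provided by a nominal controller. This paper asks whether stability can always be recovered, at all safe set-points, by tuning the barrier alone. For linear systems with linear state feedback and one affine constraint of full relative degree, we prove that it can if and only if the order is at most three. In that range, class-$\mathcal K$ slopes equal to the moduli of the nominal poles give global exponential stability. Every plant of higher order has an open set of stabilising gains for which every choice of slopes creates a periodic solution inside the safe set. Smooth nonlinear class-$\mathcal K$ functions also create one, at all set-points sufficiently close to the constraint boundary. For linear class-$\mathcal K$ functions, the obstruction extends to controllable plants with any relative degree. In sufficiently high order, it occurs at any damping ratio in $(0,1/\sqrt2)$. The proofs rest on a frequency-domain existence test for periodic solutions. A two-mass system controlled by a viscous damper is shown to be untunable.
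\end{abstract}

\section{Introduction}

Control barrier function (CBF) safety filters are attractive because they can be added to a controller that has already been designed. A quadratic program passes the nominal input whenever it satisfies a barrier inequality and corrects it otherwise \cite{ames}. For a constraint of high relative degree, that inequality is built from a chain of class-$\mathcal K$ functions \cite{xiao}. These functions are the tuning parameters of the filter.

The correction may, however, spoil convergence. Marchese \emph{et al.} \cite{marchese} found a two-mass system that diverges for large class-$\mathcal K$ slopes although both of its modes are stable. Mestres \emph{et al.} \cite{mestres} analysed linear systems with one affine constraint, and described design principles for well-behaved filters as an open problem. Lawan, Carrasco and Su \cite{lawan} treated constraints of full relative degree. They showed that the slopes determine the entire filtered-mode spectrum, and that a common quadratic Lyapunov function corresponds to positive realness of the nominal characteristic polynomial divided by the barrier polynomial. Kiss \emph{et al.} \cite{kiss} then classified the planar case, in which all slopes are stabilising at full relative degree. They also computed a three-state limit cycle for one particular tuning.

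The synthesis methods of \cite{mestres,lawan,mestres2} fix the barrier and select the nominal gain. The user of a safety filter normally faces the opposite problem, since the gain is given and only the barrier is free. In the example of \cite{marchese}, a different slope does restore stability. The results above do not say whether this is always possible. Failure of a quadratic certificate does not imply instability \cite[Rem.~1]{lawan}, and an unstable tuning says nothing about the others.

This paper determines the orders in which retuning is always possible. For full relative degree, its contributions are:
\begin{enumerate}
\item For order $n\leq3$, we give explicit slopes that make any stabilising gain globally exponentially stabilising under the filter (Proposition~\ref{prop:rule}).

\item For every plant with $n\geq4$, we construct an open set of stabilising gains for which \emph{every} tuning creates a safe periodic solution (Theorem~\ref{thm:main}). This holds at every safe set-point for linear class-$\mathcal K$ functions, and at every set-point near the boundary for smooth nonlinear ones. The linear statement extends to controllable plants with any relative degree (Corollary~\ref{cor:reldeg}).

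\item We show that light damping is not essential. In high order, the same conclusion holds for \emph{all} gains whose pole moduli and damping ratios lie in given compact subsets of $(0,\infty)$ and $(0,1/\sqrt2)$ (Theorem~\ref{thm:damped}).

\item For $n\geq16$, we extend the obstruction from the class-$\mathcal K$ construction to all $C^1$ lower bounds on the highest output derivative that are nondegenerate at the boundary and guarantee safety (Theorem~\ref{thm:general}).
\end{enumerate}

The threshold coincides with that of the Kalman conjecture \cite{barabanov,bernat}, and our fourth-order gains borrow the two neighbouring resonances of Fitts' example \cite{fitts}. The idea of using two rationally related frequencies comes from the multiplier phase limitations of \cite{heath}. Counterexample constructions such as \cite{barabanov,bernat,seiler} are free to choose the linear system or the nonlinearity. Here the nonlinearity is fixed by the quadratic program, and all zeros of the relevant transfer function are chosen by the filter designer after the poles are known. Our existence test follows the fixed-point tradition of rigorous describing functions \cite{bergen,mees}, and is formulated so that it remains uniform as slopes tend to zero or infinity.

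\section{Preliminaries}

\subsection{Notation}

Let $\D:=\mathrm d/\mathrm dt$ and $a_+:=\max\{a,0\}$, and let $e_i$ be the $i$-th canonical basis vector. Polynomials are normed by the Euclidean norm of their coefficients. On $\T:=\R/2\pi\Z$, the mean of a function is $\langle f\rangle$, and $(g*f)(\tau):=\langle g(\tau-\cdot)f\rangle$. The damping ratio of a stable pole $\lambda$ is $-\Real\lambda/|\lambda|$.

\subsection{The Filtered Closed Loop}

Consider $\dot x=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$, subject to $h_0(x):=c^\top x+d\geq0$, where $d>0$. The nominal input is $-Kx$. We suppose that $A_0:=A-BK$ is Hurwitz and write $p(s):=\det(sI_n-A_0)$. Except in Corollary~\ref{cor:reldeg}, the following assumption is in force.

\begin{assumption}\label{as:reldeg}
The relative degree is $n$, that is, $c^\top A^iB=0$ for $0\leq i\leq n-2$ and $\Lambda:=c^\top A^{n-1}B\neq0$.
\end{assumption}

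Put $y:=c^\top x$. By \cite[Lem.~5]{lawan}, the pair $(A,B)$ is controllable, $X:=(y,\dot y,\dots,y^{(n-1)})$ is a linear change of state coordinates, and
\[
p(\D)y=w,\qquad w:=\Lambda(u+Kx).
\]
In particular, $K\mapsto p$ is continuous and reaches every monic polynomial of degree $n$. Let $\zeta:=X+de_1=(h_0,\dots,h_0^{(n-1)})$. The barrier conditions considered here have the form
\begin{equation}\label{eq:barrier}
z:=h_0^{(n)}+\Psi(\zeta)\geq0,\qquad \Psi\in C^1(\R^n),\quad\Psi(0)=0,
\end{equation}
and their \emph{barrier polynomial} is
\[
\varphi(s):=s^n+\sum_{i=1}^n\partial_i\Psi(0)s^{i-1}.
\]

Given $G\succ0$, the filter minimises $(u+Kx)^\top G(u+Kx)$ subject to \eqref{eq:barrier}. If $\eta$ is the value of $z$ at $u=-Kx$, the minimiser is $u=-Kx+\Ld(-\eta)_+$, where $\Ld:=G^{-1}\Lambda^\top/(\Lambda G^{-1}\Lambda^\top)$. Thus $w=(-\eta)_+$ and $z=\eta+w$, so the closed loop is
\begin{equation}\label{eq:loop}
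\min\bigl\{p(\D)y,\ y^{(n)}+\Psi(X+de_1)\bigr\}=0 .
\end{equation}

\subsection{Tunings and Set-Points}

A \emph{tuning} consists of strictly increasing functions $\gamma_i\in C^{n-i+1}(\R)$ with $\gamma_i(0)=0$, for $i=1,\dots,n$. As in \cite{xiao}, set
\[
h_i:=\dot h_{i-1}+\gamma_i(h_{i-1}),\qquad
\mathcal C:=\bigcap_{i=0}^{n-1}\{h_i\geq0\}.
\]
The condition $h_n\geq0$ has the form \eqref{eq:barrier} and renders $\mathcal C$ forward invariant. Linearising the recursion at $\zeta=0$, and evaluating it on constant signals, gives
\begin{equation}\label{eq:phi}
\begin{gathered}
\varphi(s)=\prod_{i=1}^n(s+\alpha_i),\qquad\alpha_i:=\gamma_i'(0)\geq0,\\
\Psi(de_1)=\gamma_n\circ\dots\circ\gamma_1(d)>0 .
\end{gathered}
\end{equation}
The tuning is \emph{linear} if $\gamma_i(h)=\alpha_ih$ for all $i$.

Every state in which $h_0$ is at rest is an equilibrium of the plant under some constant input. Moving the origin to such a set-point changes $d$ and leaves $A$, $B$, $c$, $K$ and $\Psi$ unchanged. The safe set-points are therefore parametrised by $d>0$.

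\begin{definition}\label{def:tunable}
A stabilising gain $K$ is \emph{tunable} if there is a tuning such that, for every $d>0$, all solutions of \eqref{eq:loop} starting in $\mathcal C$ converge to the origin. It is \emph{strongly untunable} if, for every tuning, there is $d_0>0$ such that \eqref{eq:loop} has a nonconstant periodic solution in $\Int(\mathcal C)$ for each $d\in(0,d_0)$.
\end{definition}

For a linear tuning, $d$ only scales the solutions of \eqref{eq:loop}, so one may take $d_0=\infty$.

\section{Tuning from the Nominal Poles}

We begin with the affirmative result. It applies the positive-real condition of \cite{lawan} with the slopes as the unknowns.

\begin{proposition}\label{prop:rule}
Let $\lambda_1,\dots,\lambda_n$ be the roots of $p$, and let $\varsigma_1,\varsigma_2,\dots$ be the damping ratios of its nonreal conjugate pairs. If
\begin{equation}\label{eq:rule}
\sum_l\arcsin\frac{1-\varsigma_l}{1+\varsigma_l}<\frac\pi2,
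\end{equation}
then the linear tuning $\alpha_i=|\lambda_i|$ makes the origin of \eqref{eq:loop} globally exponentially stable for every $d>0$. Condition \eqref{eq:rule} always holds when $n\leq3$.
\end{proposition}

\begin{proof}
Real roots cancel in $p/\varphi$. A pair of modulus $\alpha$ and damping ratio $\varsigma\in(0,1)$ contributes
\[
\frac{s^2+2\varsigma\alpha s+\alpha^2}{(s+\alpha)^2}
=\frac{1+\varsigma}2+\frac{1-\varsigma}2\Bigl(\frac{s-\alpha}{s+\alpha}\Bigr)^2 .
\]
On the imaginary axis this factor has modulus at least $\varsigma$, and its argument is at most $\arcsin\frac{1-\varsigma}{1+\varsigma}$ in absolute value. Hence $\Real\{p/\varphi\}$ has a positive lower bound there.

Regard $v:=\varphi(\D)y$ as the input, $X$ as the state and $w$ as the output of a stable system with transfer function $p/\varphi$. The strict Kalman--Yakubovich--Popov lemma \cite{rantzer}, which does not require minimality, gives $P\succ0$ and $\delta>0$ with $\D(X^\top PX)\leq2vw-\delta|X|^2$. Along \eqref{eq:loop}, $v=z-\varphi(0)d$ and $zw=0$, so $vw=-\varphi(0)dw\leq0$. Exponential stability follows. If $n\leq3$, the sum in \eqref{eq:rule} has at most one term.
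\end{proof}

\section{A Frequency-Domain Test for Periodic Solutions}

To exclude all tunings we need a condition that guarantees a nonconvergent solution. We seek periodic solutions along which the filter acts in one short pulse per period. Throughout this section, $p$ is monic and Hurwitz of degree $n$, $\varphi$ is any real polynomial of degree $n$ with leading coefficient $\kappa>0$, and $H:=\varphi/p$.

\subsection{The Normalised Loop}

The following property includes a perturbation, which will absorb the nonlinear part of the barrier.

\begin{definition}\label{def:osc}
The pair $(p,\varphi)$ \emph{oscillates} if there are $R,\delta>0$ such that, for every continuous $\Delta:\{|X|\leq R\}\to[-\delta,\delta]$, the equation
\begin{equation}\label{eq:norm}
\min\bigl\{p(\D)y,\ 1+\varphi(\D)y+\Delta(X)\bigr\}=0
\end{equation}
has a periodic solution with $|X|\leq R$ on which neither entry of the minimum vanishes identically.
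\end{definition}

Such a solution is nonconstant. Rescaling $y$ shows that the property is unaffected when $\varphi$ is multiplied by a positive number.

\begin{lemma}\label{lem:transfer}
Let $\Psi$ satisfy \eqref{eq:barrier}, with barrier polynomial $\varphi$ and with $q:=\Psi(de_1)>0$ for small $d>0$. If $(p,\varphi)$ oscillates, then for all small $d>0$ the loop \eqref{eq:loop} has a nonconstant periodic solution with $|X|\leq Rq$. If $\Psi$ comes from a tuning, this solution lies in $\Int(\mathcal C)$.
\end{lemma}

\begin{proof}
Replacing $y$ by $qy$ turns \eqref{eq:loop} into \eqref{eq:norm} with
\[
\Delta(X)=\int_0^1\bigl(\nabla\Psi(de_1+tqX)-\nabla\Psi(0)\bigr)^\top X\,\mathrm dt .
\]
As $d\to0$, $q\to0$ and $\Delta\to0$ uniformly on $|X|\leq R$. This proves the first claim.

For a tuning, $h_n=z$ is nonnegative and not identically zero along the solution. Suppose the same is true of $h_i$. Then $h_{i-1}\not\equiv0$. At a minimum of $h_{i-1}$ we have $\gamma_i(h_{i-1})=h_i\geq0$, so $h_{i-1}\geq0$. Finally, $\dot h_{i-1}\geq-ah_{i-1}$ for some constant $a$, so periodicity gives $h_{i-1}>0$. Downward induction completes the proof.
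\end{proof}

\subsection{The Periodic Kernel}

Let $F$ be the companion matrix of $p$, so that $\dot X=FX+e_nw$, and let $\bar c$ be the coefficient vector of $\varphi-\kappa p$. Fix $\omega>0$, put $T:=2\pi/\omega$, and let $w(t)=\mu(\omega t)$ with $\mu\in C(\T)$. There is a unique periodic response, which we write as $X_{\omega,\mu}(\omega t)$. In the variable $\tau=\omega t$, variation of constants gives
\[
\varphi(\D)y=\kappa\mu+\bar c^\top X_{\omega,\mu}=\kappa\mu+g_\omega*\mu,
\]
where
\[
g_\omega(\tau):=T\bar c^\top e^{F\tau/\omega}(I_n-e^{FT})^{-1}e_n,\qquad0\leq\tau<2\pi .
\]
The $l$-th Fourier coefficient of $g_\omega$ is $H(jl\omega)-\kappa$.

Take disjoint closed discs whose interiors contain all roots of $p$ and whose boundaries avoid $j\omega\Z$. Let $\mathcal L$ be the set of integers $l$ for which $jl\omega$ lies in a disc. The residue theorem on the boundary circles gives
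\begin{equation}\label{eq:contour}
g_\omega(\tau)=\sum_{l\in\mathcal L}H(jl\omega)e^{jl\tau}
+\frac T{2\pi j}\oint\frac{H(s)e^{s\tau/\omega}}{1-e^{sT}}\,\mathrm ds .
\end{equation}
We measure the departure from a single harmonic by
\[
\mathcal R(\omega):=\kappa+\sup_\tau\bigl|g_\omega(\tau)-2\Real\{H(j\omega)e^{j\tau}\}\bigr| .
\]
If every root of $p$ is within $1/10$ of $\{-1,j,-j\}$, then \eqref{eq:contour} with discs of radius $1/3$ about these three points yields
\begin{equation}\label{eq:rem}
\mathcal R(\omega)\leq C_n\norm\varphi,\qquad0.9\leq\omega\leq1.1,
\end{equation}
where $C_n$ depends only on $n$.

\subsection{The Test}

A short pulse at $\tau=0$ produces a response close to $g_\omega$, and the filter acts where this response is smallest. The pulse should therefore reproduce itself if the minimiser of $g_\omega$ crosses $0$ as $\omega$ varies. To make this precise, call $\Pi\in C^2(\T)$ a \emph{profile} if $0$ is its only global maximiser and $\Pi(0)>0>\Pi''(0)$.

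\begin{proposition}\label{prop:test}
For every set $\mathcal F$ of profiles that is compact in $C^2(\T)$, and every $\rho\in(0,1]$, there is $\varepsilon_0>0$, independent of $n$, $p$ and $\varphi$, with the following property. Let $I\subset(0,\infty)$ be a compact interval, and let $M:I\to(0,\infty)$ and $\vartheta:I\to\R$ be continuous, with $[-\rho,\rho]\subset\vartheta(I)$. Suppose that for each $\omega\in I$ some $\Pi\in\mathcal F$ satisfies
\begin{equation}\label{eq:test}
\kappa+\norm{g_\omega+M(\omega)\Pi(\cdot-\vartheta(\omega))}_\infty\leq\varepsilon_0M(\omega).
\end{equation}
Then $(p,\varphi)$ oscillates.
\end{proposition}

\begin{proof}
\emph{Constants.} By compactness, there are $a_0,\sigma_0\in(0,1)$ and $a_1\geq1$ such that every $\Pi\in\mathcal F$ satisfies $|\Pi|,|\Pi'|\leq a_1$, $\Pi(0)\geq a_0$, $\Pi''\leq-a_0$ on $[-2\sigma_0,2\sigma_0]$, and $\Pi\leq\Pi(0)-a_0$ outside $(-\sigma_0,\sigma_0)$. Set
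\[
\sigma:=\min\Bigl\{\frac{\sigma_0}2,\frac\rho2,\frac{a_0}{4a_1}\Bigr\},\quad
a_2:=\frac{a_0\sigma^2}8,\quad
\varepsilon_0:=\frac{a_2^2}{32a_1}.
\]
Let $\mathcal M$ be the set of continuous $\mu\geq0$ on $\T$ that have mean one and vanish outside $[-\sigma,\sigma]$.

For $\mu\in\mathcal M$ and $\Pi\in\mathcal F$, put $\bar\Pi:=\Pi*\mu$ and $\bar a:=\max\bar\Pi$. Since $\|\bar\Pi-\Pi\|_\infty\leq a_0/4$, we have $\bar a\geq3a_0/4$, and $\bar\Pi\leq\bar a-a_0/2$ outside $(-\sigma_0,\sigma_0)$. On $[-\sigma_0,\sigma_0]$ we have $\bar\Pi''\leq-a_0$, and $\bar\Pi'(-\sigma)\geq0\geq\bar\Pi'(\sigma)$. The maximiser $\tau_*$ therefore lies in $[-\sigma,\sigma]$, and
\begin{equation}\label{eq:cap}
\bar\Pi(\tau)>\bar a-a_2\quad\Longrightarrow\quad|\tau-\tau_*|<\sigma/2 .
\end{equation}

\emph{Localisation.} Fix $\omega\in I$, with $\Pi$ as in \eqref{eq:test}. Suppose that $f\in C(\T)$ satisfies
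\begin{equation}\label{eq:fclose}
\|f-M\bar\Pi(\cdot-\vartheta)\|_\infty\leq2\varepsilon_0M .
\end{equation}
There is a unique $\ell'\in\R$ with $\langle(f-\ell')_+\rangle=\kappa$, and it depends continuously on $f$. We claim that
\[
\ell'>M(\bar a-2\varepsilon_0-a_2/2).
\]
Otherwise $f(\tau)-\ell'\geq M(a_2/2-a_1|\tau-\vartheta-\tau_*|)$. This gives $\kappa\geq Ma_2^2/(8\pi a_1)>\varepsilon_0M$, contrary to \eqref{eq:test}. The claim, \eqref{eq:cap} and $\ell'<\max f$ imply
\begin{equation}\label{eq:local}
\begin{gathered}
\{f\geq\ell'\}\subset\vartheta+\tau_*+[-\sigma/2,\sigma/2],\\
a_0M/2\leq\ell'\leq2a_1M .
\end{gathered}
\end{equation}

\emph{The map.} Put $\ell_-:=\frac12a_0\min_IM$ and $\ell_+:=2a_1\max_IM$. Because elements of $\mathcal M$ are nonnegative with mean one, there is $R_0$ with $|X_{\omega,\mu}|\leq R_0$ for all $\omega\in I$ and $\mu\in\mathcal M$. Take $R:=R_0/\ell_-$ and $\delta:=\varepsilon_0\min_IM/\ell_+$, and let $\Delta$ be as in Definition~\ref{def:osc}. Choose an affine map $\xi\mapsto\omega(\xi)$ from $[-1,1]$ into $I$ with $\vartheta(\omega(\pm1))=\pm\rho$.

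Given $(\mu,\ell,\xi)\in\mathcal M\times[\ell_-,\ell_+]\times[-1,1]$, let $\omega=\omega(\xi)$ and
\[
f:=-g_\omega*\mu-\ell\,\Delta(X_{\omega,\mu}/\ell).
\]
This function satisfies \eqref{eq:fclose}. Define a new pulse and its centre by
\[
\nu:=\frac{(f-\ell')_+}\kappa,\qquad
\theta:=\frac1{2\pi}\int_{\vartheta-\pi}^{\vartheta+\pi}\tau\nu(\tau)\,\mathrm d\tau .
\]
By \eqref{eq:local}, $\nu(\cdot+\theta)\in\mathcal M$, $\ell'\in[\ell_-,\ell_+]$ and $|\theta-\vartheta|\leq3\sigma/2<\rho$. Writing $\operatorname{sat}$ for the projection onto $[-1,1]$, we obtain a continuous self-map
\[
(\mu,\ell,\xi)\mapsto\bigl(\nu(\cdot+\theta),\ \ell',\ \operatorname{sat}(\xi-\theta)\bigr).
\]

\emph{The fixed point.} The functions $f$ are uniformly bounded, so $\nu\leq\bar\mu$ for some constant $\bar\mu$. Restrict the map to the nonempty closed convex set on which $\mu\leq\bar\mu$. There the $X_{\omega,\mu}$ are uniformly Lipschitz, so the functions $f$ and $\nu$ are equicontinuous. The image is relatively compact by the Arzel\`a--Ascoli theorem, and Schauder's theorem provides a fixed point.

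At $\xi=1$ we have $\theta>0$, and at $\xi=-1$ we have $\theta<0$. A fixed point thus has $|\xi|<1$, and hence $\theta=0$. It follows that $\kappa\mu=(f-\ell)_+$. For $X(t):=X_{\omega,\mu}(\omega t)/\ell$, the two entries in \eqref{eq:norm} are
\[
\frac\mu\ell=\frac{(f-\ell)_+}{\kappa\ell},\qquad
\frac{\ell+\kappa\mu-f}\ell=\frac{(\ell-f)_+}\ell .
\]
Their minimum is zero. The first has positive mean, and the second is positive outside the arc in \eqref{eq:local}.
\end{proof}

We say that $H$ has a \emph{$\rho$-crossing} on $I$ if $H(j\omega)\neq0$ on $I$ and a continuous argument of $H(j\omega)$ covers $[l\pi-\rho,l\pi+\rho]$ for some odd $l$.

\begin{corollary}\label{cor:one}
For each $\rho\in(0,1]$ there is $\varepsilon_1(\rho)>0$ such that $(p,\varphi)$ oscillates whenever $H$ has a $\rho$-crossing on a compact interval $I\subset(0,\infty)$ on which $\mathcal R(\omega)\leq\varepsilon_1(\rho)|H(j\omega)|$.
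\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:test} with $\mathcal F=\{\cos\}$, $M=2|H(j\omega)|$ and $\vartheta=l\pi-\arg H(j\omega)$.
\end{proof}

\section{The Order Threshold}

We now construct nominal polynomials to which the test applies for every tuning. Up to a positive factor, each polynomial in \eqref{eq:phi} belongs to the compact set
\[
\mathcal B_n:=\Bigl\{\prod_{i=1}^n(\cos\theta_i+s\sin\theta_i):\ 0\leq\theta_i\leq\frac\pi2\Bigr\},
\]
in which $\theta_i=0$ represents an infinite slope.

\subsection{Two Detuned Resonances}

Two neighbouring resonances lower the phase of $H$ by almost $2\pi$. This forces a crossing unless the barrier supplies a phase close to $\pi$. For those remaining tunings we use a slow pulse train that excites both resonances. The next lemma locates the peak of its response.

\begin{lemma}\label{lem:two}
Let $k\geq2$ be an integer, and let $M_1,M_2,\psi_1,\psi_2>0$ with $(k+1)(\psi_1+\psi_2)\leq3$. Then
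\begin{equation}\label{eq:two}
\Pi(\tau):=M_1\cos(k\tau-\psi_1)+M_2\cos((k+1)\tau+\psi_2)
\end{equation}
has a unique global maximiser $\vartheta\in(-\pi,\pi)$, and $\Pi(\cdot+\vartheta)$ is a profile. Moreover, $\vartheta$ has the sign of
\[
\Pi'(0)=kM_1\sin\psi_1-(k+1)M_2\sin\psi_2 .
\]
\end{lemma}

\begin{proof}
The two terms have peaks at $\tau_1:=\psi_1/k>0$ and $\tau_2:=-\psi_2/(k+1)<0$, and $\tau_1-\tau_2\leq3/(k(k+1))$. Since $k$ and $k+1$ are coprime, the differences between a peak of the first term and a peak of the second run exactly once through $\tau_1-\tau_2+2\pi\Z/(k(k+1))$, modulo $2\pi$. As $3<\pi$, the pair $(\tau_1,\tau_2)$ is the unique closest one.

Let $\tau$ lie outside the arc $[\tau_2,\tau_1]$, and let $\delta_i$ be its distance to the nearest peak of the $i$-th term. Then $\delta_1+\delta_2>\tau_1-\tau_2$. Some point of the arc therefore lies within $\delta_1$ of $\tau_1$ and within $\delta_2$ of $\tau_2$, with at least one inequality strict. Each term decreases strictly with the distance to its nearest peak, so $\Pi$ is larger at that point than at $\tau$.

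On the arc, both cosine arguments have modulus at most $3/k<\pi/2$, so $\Pi>0>\Pi''$. The arc contains $0$, and all claims follow.
\end{proof}

Given an integer $k$ and numbers $L,\epsilon>0$, put
\[
b:=1+1/k,\qquad\lambda_1:=j-\epsilon,\qquad\lambda_2:=j(b-L\epsilon)-\epsilon .
\]
Let $\mathcal P_\epsilon$ consist of the real monic polynomials of degree $n$ whose roots can be matched, with errors less than $\epsilon^{3/2}$, to $\lambda_1,\bar\lambda_1,\lambda_2,\bar\lambda_2$ and $n-4$ copies of $-1$. For $\epsilon<1$, this is a nonempty open set of Hurwitz polynomials.

\begin{proposition}\label{prop:res}
For each $n\geq4$ there are $k$ and $L$ such that, for all sufficiently small $\epsilon>0$, the pair $(p,\varphi)$ oscillates whenever $p\in\mathcal P_\epsilon$, $\operatorname{dist}(\varphi,\mathcal B_n)<\epsilon$ and $\kappa>0$.
\end{proposition}

\begin{proof}
\emph{Choice of $k$.} For $\varphi\in\mathcal B_n$, put $E(s):=\varphi(s)/(s+1)^{n-4}$, and let $\chi(\omega)$ be a continuous argument of $E(j\omega)$. On $[0.9,1.1]$, the modulus $|E(j\omega)|$ lies between positive constants depending only on $n$. Each factor of $\varphi$ has phase derivative in $[0,1/(2\omega)]$, so on this interval
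\[
-n\leq\chi'(\omega)\leq\frac n{2\omega}-\frac{n-4}{1+\omega^2}.
\]
The upper bound equals $2$ at $\omega=1$. Hence, for all large $k\geq20$ and all $\varphi\in\mathcal B_n$, the function $\chi$ varies by at most $\pi/4$ on $I_k:=[1-1/k,1+2/k]$, and
\begin{equation}\label{eq:slope}
(k+1)\bigl(\chi(b)-\chi(1)\bigr)\leq5/2 .
\end{equation}

Let $(p,\varphi)$ be as in the statement, with $\epsilon$ small in terms of $n$, $k$ and $L$. Two roots of $p$ are within $3/k$ of each point of $jI_k$, and the others are within $3$. Together with \eqref{eq:rem}, this gives
\begin{equation}\label{eq:gain}
\mathcal R(\omega)\leq C,\qquad|H(j\omega)|\geq k^2/C\qquad(\omega\in I_k),
\end{equation}
where $C$ depends only on $n$. Fix $k$ large enough that also $C^2\leq\varepsilon_1(\pi/8)k^2$.

\emph{Choice of $L$.} Put $\xi_0:=4(k+1)$ and
\[
E_1:=\frac{|E(j)|}{b^2-1},\qquad E_2:=\frac{|E(jb)|}{b(b^2-1)} .
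\]
Choose $\bar\xi$ such that, for all $\varphi\in\mathcal B_n$,
\begin{equation}\label{eq:xibar}
\bar\xi>2(1+\xi_0^2)\max\{E_1/E_2,\ E_2/E_1\},
\end{equation}
and set $L:=b(\xi_0+\bar\xi)$.

Suppose that the proposition fails for these constants. Then there are pairs $(p_\epsilon,\varphi_\epsilon)$ as in the statement, along a sequence $\epsilon\to0$, none of which oscillates. We may assume that $\varphi_\epsilon\to\varphi\in\mathcal B_n$. From now on $H=\varphi_\epsilon/p_\epsilon$, while $E$ and $\chi$ refer to the limit $\varphi$. Choose the branch with $\chi_1:=\chi(1)\in(0,2\pi]$, and put $\chi_2:=\chi(b)$. Uniformly on $I_k$,
\begin{multline}\label{eq:phase}
\arg H(j\omega)=\chi(\omega)-\pi-\arctan\frac{\omega-1}\epsilon\\
-\arctan\frac{\omega-b+L\epsilon}\epsilon+o(1).
\end{multline}
We reach a contradiction in each of three exhaustive cases.

\emph{Case 1: $|\chi_1-\pi|\geq\pi/2$.} Across $I_k$, the phase runs from at least $\chi_1-\pi/4+o(1)$ to at most $\chi_1-7\pi/4+o(1)$. For small $\epsilon$ there is thus a $\pi/8$-crossing, at $\pi$ if $\chi_1\geq3\pi/2$ and at $-\pi$ if $\chi_1\leq\pi/2$. By \eqref{eq:gain}, Corollary~\ref{cor:one} applies.

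\emph{Case 2: $|\chi_1-\pi|<\pi/2$, and $\chi_1>\pi$ or $\chi_2<\pi$.} If $\chi_1>\pi$, then $\pi\in(\chi_1-\pi,\chi_1)$. By \eqref{eq:phase}, there is a $\rho$-crossing on $[1-\sqrt\epsilon,1+\sqrt\epsilon]$, with $\rho>0$ independent of small $\epsilon$. If $\chi_2<\pi$, then $-\pi\in(\chi_2-2\pi,\chi_2-\pi)$, because $\chi_2>\pi/4$. There is then such a crossing on $[b-\sqrt\epsilon,b+\sqrt\epsilon]$. On both intervals $\min|H(j\omega)|\to\infty$ while $\mathcal R\leq C$, so Corollary~\ref{cor:one} applies again.

\emph{Case 3: $\chi_1=\pi-\beta_1$ and $\chi_2=\pi+\beta_2$, with $\beta_1,\beta_2\geq0$.} Consider the frequencies
\[
\omega=\frac{1-\epsilon\xi_1}k,\qquad\xi_0\leq\xi_1\leq\frac{L-\xi_0}b,
\]
and put $\xi_2:=L-b\xi_1\geq\xi_0$. Then
\[
jk\omega-\lambda_1=\epsilon(1-j\xi_1),\quad
j(k+1)\omega-\lambda_2=\epsilon(1+j\xi_2).
\]
Consequently, uniformly in $\xi_1$,
\begin{align*}
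2\epsilon H(jk\omega)&\to-E_1e^{-j\beta_1}/(\xi_1+j),\\
2\epsilon H(j(k+1)\omega)&\to-E_2e^{j\beta_2}/(\xi_2-j).
\end{align*}
Use \eqref{eq:contour} with discs of radius $1/(3k)$ about $-1$, $\pm j$ and $\pm jb$. Here $\mathcal L=\{\pm k,\pm(k+1)\}$, and the integral stays bounded as $\epsilon\to0$. Thus $-\epsilon g_\omega$ converges, uniformly in $\tau$ and $\xi_1$, to the function $\Pi$ in \eqref{eq:two} with
\[
M_i=\frac{E_i}{\sqrt{1+\xi_i^2}},\qquad\psi_i=\beta_i+\arctan\frac1{\xi_i}.
\]

By \eqref{eq:slope}, $(k+1)(\psi_1+\psi_2)\leq5/2+2(k+1)/\xi_0=3$, so Lemma~\ref{lem:two} applies. The maximiser $\vartheta$ is unique, and hence continuous in $\xi_1$. The functions $\Pi(\cdot+\vartheta)$ therefore form a compact set of profiles that does not depend on $\epsilon$. At the left endpoint, $\xi_1=\xi_0$ and $\xi_2\geq\bar\xi$, so \eqref{eq:xibar} gives
\[
\Pi'(0)\geq\frac{kE_1}{1+\xi_0^2}-\frac{(k+1)E_2}{\bar\xi}>0 .
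\]
At the right endpoint, $\xi_2=\xi_0$ and $\xi_1\geq\bar\xi$, so
\[
\Pi'(0)\leq\frac{kE_1}{\bar\xi}-\frac{(k+1)E_2}{1+\xi_0^2}<0 .
\]
Hence $\vartheta$ covers an interval $[-\rho,\rho]$ independent of $\epsilon$. Since $\kappa$ is bounded, \eqref{eq:test} holds with $M=1/\epsilon$ for small $\epsilon$. Proposition~\ref{prop:test} gives the final contradiction.
\end{proof}

\subsection{The Dichotomy}

Combining this construction with the tuning rule gives the main result.

\begin{theorem}\label{thm:main}
Let $(A,B,c)$ satisfy Assumption~\ref{as:reldeg}, and let $G\succ0$. Every stabilising gain is tunable, in the sense of Definition~\ref{def:tunable}, if and only if $n\leq3$. More precisely:
\begin{enumerate}
\item If $n\leq3$, then for every stabilising $K$ the linear tuning $\alpha_i=|\lambda_i(A_0)|$ gives global exponential stability for all $d>0$.
\item If $n\geq4$, there is a nonempty open set of stabilising gains that are strongly untunable. For these gains, \eqref{eq:loop} has a nonconstant periodic solution in $\Int(\mathcal C)$ for every linear tuning and every $d>0$, and for every nonlinear tuning and all sufficiently small $d>0$.
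\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1) is Proposition~\ref{prop:rule}. For 2), fix $\epsilon$ as in Proposition~\ref{prop:res} and take the gains with $p\in\mathcal P_\epsilon$. They form a nonempty open set. By \eqref{eq:phi}, the barrier polynomial of any tuning is a positive multiple of an element of $\mathcal B_n$ with $\kappa>0$. Hence $(p,\varphi)$ oscillates, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\begin{remark}\label{rem:scope}
Statement 2) concerns actual trajectories, so it cannot be circumvented by a less conservative Lyapunov function or multiplier. It does not assert that the periodic solutions are attracting. For a nonlinear tuning, $d_0$ depends on the tuning. Nonlinear functions tailored to one fixed set-point are therefore not excluded.
\end{remark}

\subsection{Arbitrary Relative Degree}

For linear tunings, the obstruction persists in the general setting of \cite{mestres}. If $h_0$ has relative degree $r$, the filter enforces $\varphi(\D)h_0\geq0$ with $\varphi(s)=\prod_{i=1}^r(s+\alpha_i)$. In this case $\Lambda=c^\top A^{r-1}B$ and $\mathcal C=\bigcap_{i<r}\{h_i\geq0\}$.

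\begin{corollary}\label{cor:reldeg}
Let $(A,B)$ be controllable with $n\geq4$, let $h_0$ have any relative degree $r$, and fix $G\succ0$. There is a nonempty open set of stabilising gains for which the filtered system has a nonconstant periodic solution in $\Int(\mathcal C)$ for all slopes $\alpha_1,\dots,\alpha_r>0$ and all $d>0$.
\end{corollary}

\begin{proof}
The closed loop is $\dot x=A_0x+\bar bw$ with $\bar b:=B\Ld\neq0$. Heymann's lemma \cite{hautus} states that, for controllable $(A,B)$ and nonzero $\bar b$ in the range of $B$, some $K_0$ makes $(A-BK_0,\bar b)$ controllable. Whenever $(A_0,\bar b)$ is controllable, its controller canonical form provides a scalar $y$ with $p(\D)y=w$ and $c^\top x=N(\D)y$, where $N$ is monic of degree $n-r$. The loop becomes
\[
\min\{p(\D)y,\ \varphi(0)d+(\varphi N)(\D)y\}=0 .
\]
Adding feedback through $\bar b$ to $K_0$ assigns $p$ freely and leaves $N$ unchanged.

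Fix $\epsilon$ as in Proposition~\ref{prop:res}. As $\omega_0\to\infty$, $\omega_0^{r-n}N(\omega_0s)\to s^{n-r}$, and $s^{n-r}\mathcal B_r\subset\mathcal B_n$. For a sufficiently large $\omega_0$, therefore, a positive multiple of $(\varphi N)(\omega_0s)$ is within $\epsilon/2$ of $\mathcal B_n$, whatever the slopes. Assign $p$ so that $\omega_0^{-n}p(\omega_0s)\in\mathcal P_\epsilon$. Since $\mathcal B_r$ is compact, controllability and both conditions persist under small changes of $K$, with $\epsilon$ in place of $\epsilon/2$.

After rescaling time and $y$, Proposition~\ref{prop:res} gives a nonconstant periodic solution with $h_r\geq0$ and $h_r\not\equiv0$. The induction in the proof of Lemma~\ref{lem:transfer} places it in $\Int(\mathcal C)$.
\end{proof}

\section{Heavier Damping and General Barriers}

The gains in Theorem~\ref{thm:main} are lightly damped, and the proof uses the fact that $\varphi$ has real roots. This section shows that, in higher order, each of these features can be dispensed with.

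\subsection{Well-Damped Nominal Loops}

\begin{theorem}\label{thm:damped}
Let $\Omega$ be a compact subset of the open left half-plane, and let $\beta>0$. There is $n_0$ such that, under Assumption~\ref{as:reldeg} with $n\geq n_0$, every gain satisfying
\begin{equation}\label{eq:trace}
\spec(A_0)\subset\Omega,\quad\tr A_0^2\leq-\beta n,\quad\tr A_0^{-2}\leq-\beta n
\end{equation}
is strongly untunable.
\end{theorem}

A pole $\lambda$ with damping ratio $\varsigma$ has $\Real\lambda^{\pm2}=(2\varsigma^2-1)|\lambda|^{\pm2}$. The theorem thus covers, for large $n$, all gains whose pole moduli and damping ratios lie in given compact subsets of $(0,\infty)$ and $(0,1/\sqrt2)$. One real pole in the same range of moduli may be added when $n$ is odd. An example is $p(s)=(s^2+1.4s+1)^{n/2}$ for large even $n$.

\begin{proof}
Suppose not. By Lemma~\ref{lem:transfer}, there are pairs $(p,\varphi)$ that do not oscillate, along a sequence $n\to\infty$, with $\varphi\in\mathcal B_n$, $\kappa>0$ and $p$ as in \eqref{eq:trace}. We verify the hypotheses of Corollary~\ref{cor:one} for large $n$. Constants denoted by $C$ are independent of $n$.

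Using principal logarithms and the roots $\lambda_i$ of $p$, set
\[
\Phi_n(s):=\frac1n\sum_{i=1}^n\bigl[\log(\cos\theta_i+s\sin\theta_i)-\log(s-\lambda_i)\bigr],
\]
so that $H=e^{n\Phi_n}$. For some $\delta>0$, these functions are analytic and locally uniformly bounded on $\{\Real s>-\delta\}\setminus(-\infty,0]$. They are real for $s>0$ and satisfy $|\Imag\Phi_n|\leq2\pi$. By Montel's theorem, we may assume that $\Phi_n\to\Phi$ locally uniformly. Write $U_n(\omega):=\Real\Phi_n(j\omega)$ and $U(\omega):=\Real\Phi(j\omega)$.

\emph{A gain peak.} The derivative of $\log|\varphi(j\omega)|$ lies in $[0,n/\omega]$. The derivative of $\log|p(j\omega)|$ is $\sum_i\omega/(\omega^2+\lambda_i^2)$. This equals $\omega\tr A_0^{-2}+O(n\omega^3)$ for small $\omega$, and $n/\omega-\omega^{-3}\tr A_0^2+O(n\omega^{-5})$ for large $\omega$. Hence there are $0<\omega_-<\omega_+$, independent of $n$, with
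\[
U_n'\geq\frac{\beta\omega}2\ \text{ on }(0,\omega_-],\qquad
U_n'\leq-\frac\beta{2\omega^3}\ \text{ on }[\omega_+,\infty).
\]
So $U$ increases strictly on the first interval and decreases strictly on the second. Let $\omega_*\in[\omega_-,\omega_+]$ be its largest global maximiser, and put
\[
\bar H:=\sup\{|H(j\omega)|:\ \omega=0\text{ or }\omega\geq3\omega_*/2\}\geq\kappa .
\]
By monotonicity, $n^{-1}\log\bar H$ is at most the maximum of $U_n$ on the compact set $\{\omega_-/2\}\cup[3\omega_*/2,2\omega_+]$, on which $U<U(\omega_*)$. There are therefore $a>0$ and a compact interval $I\subset[3\omega_*/4,\infty)$, with $\omega_*$ in its interior, such that for large $n$
\begin{equation}\label{eq:peak}
\bar H\leq e^{-an}|H(j\omega)|\qquad(\omega\in I).
\end{equation}

\emph{The remainder.} For $|s|\geq n^2$, the Cauchy--Schwarz inequality gives
\[
\sin\theta_i+\frac{\cos\theta_i}{|s|}\leq
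\Bigl(\sin^2\theta_i+\frac{\cos^2\theta_i}{n^2}\Bigr)^{1/2}\Bigl(1+\frac1{n^2}\Bigr)^{1/2},
\]
so $|\varphi(s)/s^n|\leq2|\varphi(jn)|/n^n$. Also $1/C\leq|p(s)/s^n|\leq C$ for $|s|\geq n$ and large $n$. Thus $|H(s)|\leq C|H(jn)|\leq C\bar H$ for $|s|\geq n^2$. Cauchy's estimates at infinity give a number $\kappa_1$ with $|\kappa_1|\leq Cn^2\bar H$ and
\[
|H(s)-\kappa-\kappa_1/s|\leq Cn^4\bar H/|s|^2
\]
for $|s|\geq2n^2$. After enlarging $C$, this also holds at the points $s=jl\omega$ with $\omega\in I$, $|l|\geq2$ and $|s|<2n^2$, because $|H(s)|\leq\bar H$ there. The series $\sum_{|l|\geq2}e^{jl\tau}/(jl)$ represents a bounded function. Summing the Fourier series of $g_\omega$ therefore gives $\mathcal R(\omega)\leq Cn^4\bar H$. By \eqref{eq:peak}, $\mathcal R(\omega)/|H(j\omega)|\to0$ uniformly on $I$.

\emph{The crossing.} Suppose that $\Imag\Phi(j\omega)$ is constant on $I$. By analyticity it is constant for all $\omega>0$. In the first quadrant, $\Imag\Phi$ is bounded and harmonic, and it vanishes on the positive real axis. The Phragm\'en--Lindel\"of principle then makes it a multiple of $\arg s$. Hence $U$ is an affine function of $\log\omega$, which contradicts its two monotonicity properties.

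The range of $\arg H(j\omega)=n\Imag\Phi_n(j\omega)$ on $I$ thus has length tending to infinity. For large $n$ there is a $1$-crossing on $I$, and Corollary~\ref{cor:one} gives the contradiction.
\end{proof}

\subsection{Barrier Conditions Beyond the Class-$\mathcal K$ Recursion}

A designer might try to cancel the nominal resonances by giving $\varphi$ complex roots, or might choose $\Psi$ directly. Call $\Psi$ in \eqref{eq:barrier} \emph{admissible} if $\partial_1\Psi(0)>0$ and the condition guarantees safety in the following minimal sense: every $C^n$ signal $h_0$ on an interval $[0,t_1]$ that starts at rest at a positive value and satisfies \eqref{eq:barrier} remains nonnegative. This class contains all tunings with positive slopes at zero. It also contains all linear conditions for which $1/\varphi$ is stable with a nonnegative impulse response.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:reldeg} with $n\geq16$, there is a nonempty open set of stabilising gains with the following property. For every admissible $\Psi$ and all sufficiently small $d>0$, the loop \eqref{eq:loop} has a nonconstant periodic solution on which $h_0>0$. If $\Psi$ is linear, this holds for all $d>0$.
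\end{theorem}

\begin{proof}
\emph{A consequence of safety.} Let $W$ be the impulse response of $1/\varphi$. For a continuous $v\geq0$, solve $h_0^{(n)}+\Psi(\zeta)=dv$ from $\zeta(0)=de_1$. As $d\to0$, $h_0/d$ converges on bounded intervals to the solution of the linearised equation. Admissibility therefore gives
\[
1+\int_0^tW(t-t')\bigl(v(t')-\varphi(0)\bigr)\,\mathrm dt'\geq0 .
\]
Taking large multiples of $v$ shows that $W\geq0$. Taking $v=0$ then shows that $W$ is integrable, since $\varphi(0)>0$. Hence $\varphi$ is Hurwitz, and the Laplace integral gives
\begin{equation}\label{eq:ridge}
|\varphi(s+j)|\geq|\varphi(s)|\qquad\text{for real }s\geq0 .
\end{equation}

\emph{The gains.} Put $k:=\lfloor n/2\rfloor$. Let $\mathcal P'_\epsilon$ consist of the real monic polynomials whose roots match, with errors less than $\epsilon^2$, $k$ copies of each of $\pm j-\epsilon$, together with $-1$ if $n$ is odd. We claim that, for small $\epsilon$, the pair $(p,\varphi)$ oscillates for all $p\in\mathcal P'_\epsilon$ and all $\varphi$ satisfying \eqref{eq:ridge} with $\kappa>0$.

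Otherwise, take counterexamples $(p_\epsilon,\varphi_\epsilon)$ with $\epsilon\to0$, $\norm{\varphi_\epsilon}=1$ and $\varphi_\epsilon\to\varphi_0\neq0$. Let $m_0\geq0$ be the multiplicity of $j$ as a root of $\varphi_0$. The root $-j$ has the same multiplicity, and by \eqref{eq:ridge} the root $0$ has multiplicity at least $m_0$. Thus $3m_0\leq n$ and $k-m_0\geq(n-3)/6>2$.

Let $N_\epsilon$ be the norm of $\varphi_\epsilon(j+j\epsilon\xi)$ as a polynomial in $\xi$. Its coefficient of $\xi^{m_0}$ has exact order $\epsilon^{m_0}$, and the higher coefficients are $O(\epsilon^{m_0+1})$. Along a subsequence, therefore,
\[
\frac{\epsilon^k}{N_\epsilon}H(j+j\epsilon\xi)\to S(\xi):=\frac{Q(\xi)}{(1+j\xi)^k}
\]
locally uniformly on $\R$, where $Q\neq0$ is a complex polynomial of degree at most $m_0$. Moreover, $N_\epsilon/\epsilon^k\to\infty$.

On some compact interval free of zeros, $\arg S$ takes values on both sides of an odd multiple of $\pi$. Indeed, if it did not, we could choose a continuous argument with values in $[-\pi,\pi]$ on each component of $\{S\neq0\}$. As $\xi$ traverses $\R$, the denominator contributes $-k\pi$ to this argument, and each nonreal root of $Q$ contributes at most $\pi$. The jump at a simple real root is $\pm\pi$, and the jump at a multiple real root is at most $2\pi$. The total change would be at most $(m_0-k)\pi\leq-3\pi$, which is impossible within $[-\pi,\pi]$.

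On the corresponding frequency intervals, $H$ has a $\rho$-crossing with a fixed $\rho>0$, and $\min|H(j\omega)|\to\infty$. By \eqref{eq:rem} and Corollary~\ref{cor:one}, the pairs oscillate for small $\epsilon$. This proves the claim. Lemma~\ref{lem:transfer} now supplies periodic solutions with $|\zeta|=O(d)$ for every gain with $p\in\mathcal P'_\epsilon$.

\emph{Positivity.} Fix such a gain and $\Psi$. Suppose that, after time shifts, these solutions have $h_0(0)\leq0$ along a sequence $d\to0$. By the Arzel\`a--Ascoli theorem, a subsequence of $h_0/d$ converges to a solution $h$ on $\R$ of
\[
\min\{p(\D)(h-1),\ \varphi(\D)h\}=0,
\]
which is bounded together with its first $n$ derivatives and has $h(0)\leq0$. Now $h(t)=\int_0^\infty W(t')(\varphi(\D)h)(t-t')\,\mathrm dt'$, and $W>0$ almost everywhere because it is analytic. Hence $\varphi(\D)h$, and then $h$, vanish on $(-\infty,0]$. There $p(\D)(h-1)=-p(0)<0$, a contradiction. For linear $\Psi$, scaling extends the conclusion to all $d>0$.
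\end{proof}

\section{Flexible Two-Mass Examples}

Both outcomes occur for two unit masses with positions $p_1$ and $p_2$, joined by a spring of stiffness $k_s>0$. The force acts on the second mass and the constraint is $p_1+d\geq0$, so the relative degree is $n=4$.

\subsection{A Tunable Controller}

For the regulator studied in \cite{marchese,lawan}, the nominal poles are $-0.4399\pm0.2418j$ and $-0.1758\pm0.6049j$. Their damping ratios are approximately $0.876$ and $0.279$, so the sum in \eqref{eq:rule} is approximately $0.66<\pi/2$. Proposition~\ref{prop:rule} gives global exponential stability with $\alpha_1=\alpha_2\approx0.502$ and $\alpha_3=\alpha_4\approx0.630$, without a parameter search.

\subsection{An Untunable Damper}

Now attach each mass to the ground by a unit spring:
\[
\ddot p_1=-p_1+k_s(p_2-p_1),\qquad
\ddot p_2=-p_2+k_s(p_1-p_2)+u .
\]
Let the nominal controller be the viscous damper $u=-4\epsilon\dot p_2$. It is passive, and because the plant is lossless it is also the optimal regulator for the cost $\int_0^\infty(16\epsilon^2\dot p_2^2+u^2)\,\mathrm dt$. The nominal polynomial is
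\[
p(s)=(s^2+1)(s^2+1+2k_s)+4\epsilon s(s^2+1+k_s).
\]
Take $k$ and $L$ from Proposition~\ref{prop:res} with $n=4$, and choose $k_s$ so that $1+2k_s=(b-L\epsilon)^2$. At each of the four simple undamped roots, first-order perturbation gives a displacement of $-\epsilon+O(\epsilon^2)$. Thus $p\in\mathcal P_\epsilon$ for small $\epsilon$, and the damper is strongly untunable. Whatever four slopes are chosen, and for every $d>0$, the filter sustains a safe periodic motion of this otherwise dissipative system.

\section{Conclusions}

For linear systems with one affine constraint of full relative degree, the barrier can be tuned around every stabilising gain, for all safe set-points at once, exactly when the order is at most three. From order four onwards, every plant has an open set of gains for which each tuning leaves a periodic solution in the safe set, at least for set-points near the boundary. Restricting the nominal gain, as the synthesis methods of \cite{mestres,lawan,mestres2} do, is therefore unavoidable for this filter architecture. In sufficiently high order, the obstruction persists at damping ratios below $1/\sqrt2$ and for general admissible barrier conditions.

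Several questions remain open. We have not determined whether the periodic solutions can be avoided by nonlinear class-$\mathcal K$ functions designed for a single set-point, or whether some tuning always gives convergence from almost every safe initial state. The bound on $\epsilon$ in Proposition~\ref{prop:res} and the order $n_0$ in Theorem~\ref{thm:damped} come from compactness arguments and are not explicit, and the order $16$ in Theorem~\ref{thm:general} is not claimed to be minimal.

\end{document}
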